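# STAIR: Tight Worst-Case Evidence Bounds for Model-Agnostic Attribution of Rewritten Agent Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

A reseller who holds an agent's log can rewrite the recorded actions to remove a watermark. The joint-erasure theorem for TRACE (Gao et al., 2026) bounds how many decisions must be touched, but not how far they must move. We measure this damage by a metric of diameter at most one. The benchmark is the attack that replaces each action by a median of the distribution it was drawn from. We ask what fraction $\rho$ of the benchmark can be forced by a verifier that has the key, the released log and the $N$ candidate actions, but neither the task nor the agent's distributions.

For fixed $\rho\in(0,1]$ and a fixed, sufficiently small additive slack per decision, the number of decisions needed at error level $\alpha$, in the worst case over metrics, is

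$$\Theta\big(N^{1/\lfloor 1/\rho\rfloor}\log(1/\alpha)\big).$$

The upper bound is attained by a distortion-free scheme with an ideal random key. It holds against a keyless reseller that knows the whole run, deletes any observations and writes records outside the candidate set, provided the decision records stay in place. The lower bound is an explicit example with one bit of entropy per decision. It holds for every embedder that plays only actions of positive probability, including that of TRACE.

## 1 Introduction

When an agent's behavior is disputed, the evidence is a log, and the party holding the log may have edited it. Gao et al. (2026) model this party as a reseller who deletes observations and rewrites actions. Their watermark, TRACE, marks both the choice of action and the number of records. They prove that silencing both marks requires editing the log's structure and, for obliviously chosen targets, corrupting a constant fraction of the decisions. They conclude that removal spoils the service being sold.

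That conclusion depends on the size of the edits. Replacing every search call by a nearly equivalent one touches every decision and may cost the reseller little. Gao et al. name the joint treatment of attribution and utility as a next step. We take it up by asking how much *damage* the best watermark can force, when a metric $d(b,y)$ prices the substitution of record $y$ for action $b$.

There is a natural benchmark. If $b$ is drawn from a fixed distribution $P$, the reseller can ignore $b$ and record a median of $P$, at expected damage

$$R(P)=\min_y\ \mathbb E_{b\sim P}\,d(b,y).$$

A verifier who knows the distributions can force nearly this much from a number of decisions that does not depend on the action set. The detector of TRACE has less information: it is given the candidate actions but not their probabilities. For such verifiers we determine the worst-case evidence requirement, and it is a step function.

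| Fraction of the benchmark forced | $(\frac12,1]$ | $(\frac13,\frac12]$ | $(\frac14,\frac13]$ | $(\frac1{k+1},\frac1k]$ |
|---|---|---|---|---|
| Decisions needed with $N$ candidates | $\Theta(N)$ | $\Theta(N^{1/2})$ | $\Theta(N^{1/3})$ | $\Theta(N^{1/k})$ |

The constants depend on the fraction, the error level and a small additive slack per decision.

**Our approach.** We construct short vectors whose inner products never overestimate $d(b,y)$, yet average to nearly $R(P)/k$ or more for every fixed $y$. A Gaussian key turns these vectors into a watermark, which we call STAIR. The construction starts from the distance oracle of Thorup and Zwick (2005). Its pairwise guarantee certifies only a fraction $1/(2k-1)$, and the main work is to reach $1/k$. For the converse, we build a metric from a BCH code in which one small random edit per action removes almost all information about the key.

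**Contributions.**

- For every metric of diameter at most one, STAIR forces a fraction $1/k$ of the benchmark, less $\varepsilon$ per decision, using $O(k^2\varepsilon^{-4}N^{1/k}\log(1/\alpha))$ decisions. The reseller may choose its edits after seeing the whole run, and the bound does not depend on how many different records it can write (Theorem 5.2).
- For an explicit metric, an attack costing a fraction $1/(k+1)$ of the benchmark defeats every scheme in our model unless the log has $\Omega(k^{-2}N^{1/k}\log(1/\alpha))$ decisions (Theorem 5.3).
- Together these locate every step and give its height up to constants (Theorem 5.4).

## 2 Related Work

**Watermarking agent behavior.** AgentMark (Huang et al., 2026), SeqWM (An et al., 2026) and TRACE bind their selection signals to action identities. Ji et al. (2026) mark semantic clusters of actions and bound the effect of rewriting by margins to cluster boundaries. For text and images, semantic watermarks use hashes or keyed directions in an embedding space (Hou et al., 2024; Gumma et al., 2026; Yossef et al., 2026). These guarantees concern a given Euclidean representation. We allow an arbitrary metric and optimize over all schemes.

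**Limits of robust watermarking.** Huang et al. (2023) find minimax errors for model-agnostic detection. Separately, they express the optimal robust test for a known distribution as a linear program. Li et al. (2026) obtain attribution rates for decoders that know the model. Francati et al. (2025) prove a sharp substitution threshold of $1-1/q$ on $q$ symbols, which equals our benchmark for the uniform distribution and the discrete metric.

Zhang et al. (2024) erase watermarks by running a quality-preserving random walk until it mixes. Our attack takes one step of a walk, and a verifier who knew the task would catch it. We know of no earlier tight trade-off between log length and metric robustness for model-agnostic verifiers.

**Distance estimation.** The sampled hierarchy, pivots and bunches in our construction are those of Thorup and Zwick (2005). Expressing low-communication estimates as short inner products is standard (Linial and Shraibman, 2009). Metrics built from codes and analyzed by Fourier methods appear in Khot and Naor (2006), and Andoni and Krauthgamer (2010) use noise operators for distance-estimation lower bounds. Our new geometric ingredient is Lemma 4.1.

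## 3 Problem Formulation and Threat Model

### 3.1 Agent Trajectories

**Definition 3.1 (Setting).** A *setting* consists of a finite set $Y$ of action records, a metric $d\le1$ on $Y$, and a candidate set $B\subseteq Y$ with $|B|\le N$. The *spread* of a distribution $P$ on $B$ is $R(P)=\min_{y\in Y}\mathbb E_{b\sim P}\,d(b,y)$.

The set $Y$ may be arbitrarily larger than $B$. For example, it may contain all paraphrases of the candidates up to some length.

An agent receives a private task and makes $n$ decisions, possibly pooled over several trajectories. At decision $i$ it produces a distribution $P_i$ on $B$, which may depend on the task and the history. An action $b_i$ is selected and the environment returns an observation. The *transcript* consists of the task and all distributions, actions and observations. The *log* holds only action and observation records.

### 3.2 Threat Model

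**Provider (defender).** A *scheme* for a setting has three parts.

- A random key, independent of the task.
- An embedder. It uses the key and the transcript so far to select $b_i$ in the support of $P_i$. It may also append observation records to the log, which do not affect the run.
- A detector. It sees the key and the released log, and decides whether to attribute the log to the provider.

The scheme is *distortion-free* if the transcript, averaged over the key, has the same law as under ordinary sampling. It has *level* $\alpha$ if each fixed log is attributed with probability at most $\alpha$.

**Reseller (adversary).** The reseller sees the entire transcript and log. It has unlimited computation, but no access to the key or the detector.

### 3.3 Attack Classes

The reseller may delete or rewrite any observation record, and may replace each $b_i$ by any $y_i\in Y$. Decision records keep their positions. This is the combined attack of Gao et al. (2026, Definitions 3.6 and 3.7). Its *damage* is $\sum_i d(b_i,y_i)$.

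**Definition 3.2 (Robustness).** A scheme is $(\rho,\varepsilon,\alpha)$-*robust* if it has level $\alpha$ and, for every agent and reseller,

$$\Pr\Big[\sum_i d(b_i,y_i)\le\rho\sum_iR(P_i)-\varepsilon n\ \text{ and the log is not attributed}\Big]\le\alpha .$$

Let $n^*(N,\rho,\varepsilon,\alpha)$ be the least $n\ge1$ for which every setting with at most $N$ candidates has a distortion-free scheme with this property.

The following standard observation explains the benchmark.

**Proposition 3.3 (The benchmark).** Suppose $P_1,\dots,P_n$ are fixed in advance.

(a) Against any distortion-free scheme of level $\alpha$, some reseller's log is attributed with probability at most $\alpha$, and its damage exceeds $\sum_iR(P_i)+\varepsilon n$ with probability at most $e^{-2\varepsilon^2n}$.

(b) If the detector is also given the $P_i$, a distortion-free scheme meets Definition 3.2 for this agent with $\rho=1$ whenever $n\ge\ln(1/\alpha)/(2\varepsilon^2)$.

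## 4 The STAIR Scheme

Fix a setting and integers $k,m\ge1$, and put $\Gamma=11mkN^{1/(2k)}$.

### 4.1 The Action Vectors

**Lemma 4.1 (Short underestimates of a metric).** There are vectors $u_{P,b}$ and $v_y$ in a finite-dimensional Euclidean space such that, for every distribution $P$ on $B$, every $b\in B$ and every $y\in Y$:

1. $\langle u_{P,b},v_y\rangle\le d(b,y)$;
2. $\mathbb E_{c\sim P}\langle u_{P,c},v_y\rangle\ge R(P)/k-2/m$;
3. $\|u_{P,b}\|\le\Gamma$ and $\|v_y\|=1$.

The vector $v_y$ does not depend on $P$, so the detector can compute it.

### 4.2 Keyed Sampling

The key consists of independent standard Gaussian vectors $\xi_1,\dots,\xi_n$. As in Gao et al., this idealizes a pseudorandom function, here evaluated at the task identifier and the decision index. Define

$$g_{P,b}(\xi)=-\frac{\|u_{P,b}\|}{\Gamma}\operatorname{sgn}\langle\xi,u_{P,b}\rangle,\qquad L_{P,b}(\xi)=1+\tfrac12\Big(g_{P,b}(\xi)-\mathbb E_{c\sim P}\,g_{P,c}(\xi)\Big).$$

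At decision $i$ the embedder selects $b$ with probability $P_i(b)L_{P_i,b}(\xi_i)$. These numbers sum to one, and they are nonnegative because $|g|\le1$. The reweighting is that of one tournament layer in Dathathri et al. (2024). The use of Gaussian signs is classical (see Alon and Naor, 2006). No records are appended.

### 4.3 Detection

The detector computes

$$\varphi_i=\langle\xi_i,v_{y_i}\rangle,\qquad z=\frac1{\sqrt n}\sum_{i=1}^n\varphi_i,$$

and attributes the log when $z\ge\sqrt{2\ln(1/\alpha)}$. It reads no observations, so edits to them have no effect.

## 5 Theoretical Analysis

This section states the results. All proofs are in Appendix B.

### 5.1 Utility Preservation and False-Positive Control

**Theorem 5.1 (Distortion-freeness and null law).** STAIR is distortion-free. For every fixed log, $z$ is exactly standard normal, so the scheme has level $\alpha$.

### 5.2 Robustness under the Threat Model

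**Theorem 5.2 (Sufficient evidence).** Let $k\ge1$, $\varepsilon,\alpha\in(0,1)$ and $m=\lceil4/\varepsilon\rceil$. In every setting with at most $N$ candidates, STAIR is $(1/k,\varepsilon,\alpha)$-robust whenever

$$n\ge2\cdot10^6\,k^2\varepsilon^{-4}N^{1/k}\ln(1/\alpha).$$

> **Takeaway.** The guarantee depends only on total damage. The reseller cannot escape it by choosing its targets well, or by trading a few large edits for many small ones.

### 5.3 A Lower Bound for Every Scheme

**Theorem 5.3 (Necessary evidence).** Let $k\ge1$ and $N\ge2^{k+2}$. There is a setting with $Y=B$ and $|B|\le N$ such that, for every $n$, some agent and reseller have the following properties.

(a) Each $P_i$ is determined by the task and is uniform on two actions at distance $1$. Thus $R(P_i)=1/2$.

(b) The reseller deletes only appended records. It moves each action independently by exactly $R(P_i)/(k+1)$, without using the task.

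(c) Every scheme of level $\alpha$, distortion-free or not, attributes the released log with probability at most

$$\sqrt\alpha\,\exp\big(16k^2n/N^{1/k}\big).$$

> **Takeaway.** Entropy does not determine the evidence needed under rewriting. Each decision here is a fair choice between maximally distant actions, yet attribution needs polynomially many decisions in $N$. By Proposition 3.3(b), a verifier who knew the task would need a number independent of $N$.

The theorem applies to TRACE when it is verified from the released log. It is consistent with the joint-erasure theorem of Gao et al., since the attack removes the tally records and touches every decision. It limits how much damage any such count of edits can guarantee.

### 5.4 The Evidence–Robustness Trade-off

**Theorem 5.4 (The staircase).** Let $\rho\in(0,1]$, $k=\lfloor1/\rho\rfloor$ and $0<\varepsilon\le\frac12\big(\rho-\frac1{k+1}\big)$. For all $N\ge2^{k+2}$ and $0<\alpha\le1/16$,

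$$\frac{N^{1/k}\ln(1/\alpha)}{64k^2}\ \le\ n^*(N,\rho,\varepsilon,\alpha)\ \le\ \Big\lceil2\cdot10^6\,k^2\varepsilon^{-4}N^{1/k}\ln(1/\alpha)\Big\rceil .$$

**Corollary 5.5 (Best fraction for a given length).** Let $\theta>0$, with $1/\theta$ not an integer. Consider those $\rho\in(0,1]$ such that, for all fixed $\varepsilon,\alpha\in(0,1)$, we have $n^*(N,\rho,\varepsilon,\alpha)\le N^\theta$ for all large $N$. The largest of them is $1/\lceil1/\theta\rceil$.

> **Takeaway.** For large $N$ and the worst metric, $N^{0.51}$ decisions force half of the benchmark, and $N^{0.99}$ decisions force no more.

## 6 Conclusion

We determined, up to constants, how many decisions a model-agnostic verifier needs to force a given fraction of the median attack's damage under the worst metric.

The result has several limitations. Particular metrics can be much easier than the worst one. The metric must be known to the provider, and damage is additive over decisions. The dependence on $k$ and $\varepsilon$ is not matched, our constants are too large for deployment, and we make no claim about running time. Decision records cannot be deleted or reordered. Finally, the lower bound does not apply to a verifier that holds the task or a trusted execution record, as in the consistency audit of Gao et al.

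**Impact statement.** The attack uses an artificial action space. It shows that a failure to find a watermark in a released log need not mean that the log is far from the provider's output.

## Appendix A: Map of the Results

Lemmas B.1 and B.2 give two ways to underestimate a distance. Lemma B.3 shows that one of them always applies and that both have short vector representations. This yields Lemma 4.1 and then Theorem 5.2.

Theorem 5.3 is proved separately, from Lemmas B.4 and B.5. Apart from Hoeffding's inequality, the only result we import is Weil's bound, stated in Section B.6.

## Appendix B: Supporting Theory and Missing Proofs

### B.1 Proof of Proposition 3.3

(a) Delete all observations, and let $y_i$ attain the minimum defining $R(P_i)$. The released log is fixed, so it is attributed with probability at most $\alpha$. By distortion-freeness, the $d(b_i,y_i)$ are independent variables in $[0,1]$ with means $R(P_i)$. Hoeffding's inequality gives the claim.

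(b) Let the key be independent uniform variables, and select $b_i$ by inverse transform sampling. The detector recomputes the $b_i$ and attributes the log when $\sum_id(b_i,y_i)\le\sum_iR(P_i)-\varepsilon n$. It never misses an attack within the budget. For a fixed log, the summands are independent with means at least $R(P_i)$. Hoeffding's inequality bounds the level by $e^{-2\varepsilon^2n}\le\alpha$. ∎

### B.2 Two Underestimates

In Sections B.2 and B.3, fix $k\ge2$ and $t\in(0,1/k)$, and consider only distributions $P$ with $R(P)\ge kt$. These satisfy

$$\mathbb E_{b\sim P}\,d(b,w)\ge kt\qquad\text{for every }w\in Y.\tag{1}$$

**Lemma B.1 (Pivot estimate).** Let $1\le j\le k-1$. Suppose that $d(y,w)\le jt$, and that $h:B\to[0,1]$ has $\mathbb E_Ph\ge(j+1)t$. Call $w$ *heavy* if $\Pr_{c\sim P}[d(c,w)<h(c)]>1/m$, and put

$$D(b)=\begin{cases}d(b,w)-jt&\text{if $w$ is heavy or }d(b,w)<h(b),\\ h(b)-jt&\text{otherwise.}\end{cases}$$

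Then $D(b)\le d(b,y)$ for all $b\in B$, and $\mathbb E_PD\ge t-1/m$.

*Proof.* In both cases $D(b)\le d(b,w)-d(y,w)\le d(b,y)$.

If $w$ is heavy, (1) gives $\mathbb E_PD\ge(k-j)t\ge t$. Otherwise we use $D(b)\ge h(b)-jt-\mathbf 1[d(b,w)<h(b)]$, whose right side has mean at least $t-1/m$. ∎

A *ball* is a pair $Z=(w,\tau)$ with center $w\in Y$ and radius $\tau\in(0,1]$. The *depth* of $x$ in $Z$ is $\delta_Z(x)=\tau-d(x,w)$. It is a 1-Lipschitz function of $x$ with values in $[-1,1]$. We write $x\in Z$ when $\delta_Z(x)>0$, and $a_+=\max(a,0)$.

**Lemma B.2 (Ball estimate).** Assign to each $b\in B$ a ball $Z_b$ of radius at most $(k-1)t$, and write $\delta_b=\delta_{Z_b}$. Suppose $\mathbb E_{b\sim P}\,\delta_b(b)\ge t$. For $y\in Y$ put

$$D(b)=\mathbb E_{c\sim P}\Big[\delta_c(y)_+-\delta_b(y)_++\delta_b(b)-\mathbf 1[y\in Z_c]\big(\delta_b(b)+\delta_c(b)\big)\Big].$$

Then $D(b)\le d(b,y)$ for all $b\in B$, and $\mathbb E_PD\ge t$.

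*Proof.* If $y\in Z_c$, the bracket equals $\delta_c(y)-\delta_c(b)-\delta_b(y)_+$. Otherwise it equals $\delta_b(b)-\delta_b(y)_+\le\delta_b(b)-\delta_b(y)$. Both are at most $d(b,y)$ by the Lipschitz property.

Now average over independent $b,c\sim P$. The first two terms of the bracket cancel. For fixed $c$ with $y\notin Z_c$, the remaining terms have mean $\mathbb E_b\,\delta_b(b)\ge t$. For fixed $c$ with $y\in Z_c$, they have mean $-\mathbb E_b\,\delta_c(b)\ge kt-(k-1)t=t$, by (1). ∎

### B.3 Vectors at One Scale

Put $s=N^{1/k}$.

**Lemma B.3.** There are finite-dimensional vectors $v_y$ for $y\in Y$, and $u_{P,b}$ for $R(P)\ge kt$ and $b\in B$, such that

$$\langle u_{P,b},v_y\rangle\le d(b,y),\qquad\mathbb E_{c\sim P}\langle u_{P,c},v_y\rangle\ge t-\frac1m,\qquad\|u_{P,b}\|^2\le12mks,\qquad\|v_y\|^2\le9k.$$

*Proof.* **Step 1: a greedy cover.** Start with $U=B$ and $W=\emptyset$. While some ball $(w,t)$ contains at least $s$ points of $U$, add $w$ to $W$ and remove those points from $U$. At the end:

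- $|W|\le N/s$;
- each point of $B\setminus U$ is at distance less than $t$ from $W$;
- each $y\in Y$ lies in fewer than $s$ of the balls $(b,t)$ with $b\in U$.

**Step 2: a random hierarchy.** A *sample* of a set keeps each point independently with probability $1/s$. Let $S_0=B$, and let $S_1$ be the union of $W$ and a sample of $S_0$. For $2\le j\le k-1$, let $S_j$ be a sample of $S_{j-1}$. Let $S_k=\emptyset$.

Write $h_j(x)=d(x,S_j)$, with $h_j\equiv1$ if $S_j$ is empty. If $S_j$ is nonempty, let $p_j(x)$ be a point of it nearest to $x$. For $0\le j<k$ define

$$C_j(x)=\{w\in S_j:d(x,w)<h_{j+1}(x)\},\qquad\beta(x)=\sum_{j=0}^{k-1}|C_j(x)|.$$

For $j\le k-2$, condition on $S_j$ and order it by distance from $x$. Its $r$-th point can lie in $C_j(x)$ only if none of the first $r$ points is sampled. Hence $\mathbb E|C_j(x)|\le\sum_{r\ge1}(1-1/s)^r\le s$. At the top level, $\mathbb E|C_{k-1}(x)|\le\mathbb E|S_{k-1}|\le2N/s^{k-1}=2s$. Therefore

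$$\mathbb E\,\beta(x)\le2ks\qquad\text{for every }x\in Y.\tag{2}$$

**Step 3: one of the estimates applies.** Fix the hierarchy and define

$$a(P)=\min\{j\ge1:\mathbb E_Ph_{j+1}\ge(j+1)t\},\qquad\ell(y)=\min\{j\ge0:h_{j+1}(y)\ge(j+1)t\}.$$

Both are at most $k-1$, because $h_k\equiv1>kt$.

For $1\le j\le\ell(y)$, minimality gives $h_j(y)<jt<1$, so $p_j(y)$ exists. Thus, if $a(P)\le\ell(y)$, Lemma B.1 applies with $j=a(P)$, $w=p_j(y)$ and $h=h_{j+1}$.

For each $0\le j<a(P)$, assign the balls

$$Z_b^j=\begin{cases}(b,t)&\text{if }j=1\text{ and }b\in U,\\ (p_j(b),(j+1)t)&\text{otherwise.}\end{cases}$$

Their radii are at most $(k-1)t$, since $j\le k-2$. They are well defined, and the mean depth of $b\sim P$ in $Z_b^j$ is at least $t$:

- For $j=0$, the depth is exactly $t$.
- For $j=1$, it is $t$ if $b\in U$. Otherwise $h_1(b)<t$ by Step 1, so the depth exceeds $t$.
- For $j\ge2$, minimality of $a(P)$ gives $\mathbb E_Ph_j<jt<1$. So $S_j$ is nonempty and the mean depth exceeds $t$.

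Thus, if $\ell(y)<a(P)$, Lemma B.2 applies to the balls of level $j=\ell(y)$.

All balls assigned at level $j$ belong to the family

$$\mathcal Z_j=\{(w,(j+1)t):w\in S_j\}\cup\{(b,t):b\in U\},$$

which does not depend on $P$. For $j=\ell(y)$ we have $(j+1)t\le h_{j+1}(y)$. Together with Step 1, this shows that

$$y\text{ lies in at most }\beta(y)+s\text{ balls of }\mathcal Z_{\ell(y)}.\tag{3}$$

**Step 4: vectors for the pivot estimate.** Use one block $\mathbb R\oplus\mathbb R^{S_j}$ for each $1\le j\le k-1$, and write $\mathbf e_w$ for a coordinate vector. The vector $u'_{P,b}$ vanishes outside block $j=a(P)$, where it equals

$$\Big(h_{j+1}(b)-jt,\ \big((d(b,w)-h_{j+1}(b))\,\mathbf 1[w\text{ is heavy or }w\in C_j(b)]\big)_{w\in S_j}\Big).$$

The vector $v'_y$ equals $(1,\mathbf e_{p_j(y)})$ in each block $j\le\ell(y)$, and vanishes in the others. Their inner product is the estimate of Lemma B.1 if $a(P)\le\ell(y)$, and is zero otherwise.

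At most $m\,\mathbb E_{c\sim P}|C_j(c)|$ points of $S_j$ are heavy. Hence $\|u'_{P,b}\|^2\le1+\beta(b)+m\,\mathbb E_P\beta$. Taking expectations over the hierarchy and using (2),

$$\mathbb E\|u'_{P,b}\|^2\le5mks,\qquad\|v'_y\|^2\le2k.$$

**Step 5: vectors for the ball estimate.** Use one block $\mathbb R\oplus\mathbb R^{\mathcal Z_j}\oplus\mathbb R^{\mathcal Z_j}$ for each $0\le j\le k-1$. For $j<a(P)$, let $Q$ be the law of $Z_c^j$ under $c\sim P$, and let $\eta$ be the depth of $b$ in $Z_b^j$. In this block, $u''_{P,b}$ equals

$$\Big(\eta,\ \big(-Q(Z)(\eta+\delta_Z(b))\big)_Z,\ Q-\mathbf e_{Z_b^j}\Big).$$

It vanishes in the blocks $j\ge a(P)$. The vector $v''_y$ vanishes outside block $\ell(y)$, where it equals

$$\Big(1,\ (\mathbf 1[y\in Z])_Z,\ (\delta_Z(y)_+)_Z\Big).$$

Their inner product is the estimate of Lemma B.2 if $\ell(y)<a(P)$, and is zero otherwise.

Each block of $u''_{P,b}$ has squared norm at most $1+4+2=7$. With (2) and (3), we get

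$$\|u''_{P,b}\|^2\le7k,\qquad\mathbb E\|v''_y\|^2\le1+2(2ks+s)\le7ks.$$

**Step 6: combining and averaging.** Form $(u'_{P,b},\sqrt s\,u''_{P,b})$ and $(v'_y,v''_y/\sqrt s)$. For each hierarchy and each pair $(P,y)$, exactly one estimate contributes to their inner product, and the choice does not depend on $b$. So the first two claims of the lemma hold for every hierarchy. The expected squared norms are at most $12mks$ and $9k$.

There are finitely many hierarchies. Concatenate the vectors over all of them, weighting each by the square root of its probability. Inner products and squared norms then become their expectations, which proves all four claims. ∎

### B.4 Proof of Lemma 4.1

It suffices to obtain properties 1 and 2 with $\sup\|u_{P,b}\|\cdot\sup\|v_y\|\le\Gamma$. We can then rescale the two families reciprocally so that $\|u_{P,b}\|\le\Gamma$ and $\|v_y\|\le1$. One extra coordinate, zero in every $u_{P,b}$, makes each $v_y$ a unit vector.

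For $k=1$, take $u_{P,b}=\mathbf e_b$ and $v_y=(d(c,y))_{c\in B}$. The inner product is $d(b,y)$, and the product of norms is at most $\sqrt N$.

For $k\ge2$, apply Lemma B.3 at each scale $t=r/(mk)$ with integer $1\le r<m$. Let $v_y$ be the concatenation over these scales, so that $\|v_y\|^2\le9mk$.

Given $P$, put $t(P)=\lfloor mR(P)\rfloor/(mk)$. Taking $y$ in the support of $P$ shows that $R(P)<1$, so $t(P)$ is either zero or one of the scales. If it is zero, put $u_{P,b}=0$. Otherwise use the vector of Lemma B.3 at scale $t(P)$, and zero at the other scales.

Property 1 holds in both cases. The mean in property 2 is at least $t(P)-1/m\ge R(P)/k-2/m$. The product of norms is at most $\sqrt{108}\,mk\sqrt s\le\Gamma$. ∎

### B.5 Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Compare the watermarked run with an ordinary run paired with an independent key. The joint law of key and transcript in the first has density $\prod_iL_{P_i,b_i}(\xi_i)$ with respect to the second.

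Each $L_{P,b}-1$ is a bounded odd function, so each factor has Gaussian mean one. Integrating out the key proves distortion-freeness. The product form also shows:

$$\text{given the transcript, the }\xi_i\text{ are independent, with densities }L_{P_i,b_i}\text{ relative to the standard Gaussian law.}\tag{4}$$

For a fixed log, the $\varphi_i$ are independent standard normals, because $\|v_y\|=1$. So $z$ is standard normal, and the tail bound $\Pr[z\ge x]\le e^{-x^2/2}$ gives level $\alpha$. ∎

*Proof of Theorem 5.2.* Condition on the transcript and the reseller's coins. This fixes every $P_i$, $b_i$ and $y_i$, and (4) still holds. Suppose the damage is at most $\frac1k\sum_iR(P_i)-\varepsilon n$. It suffices to bound the conditional probability of a miss by $\alpha$.

For a standard Gaussian vector $\xi$, decomposing $v$ along $u$ and its orthogonal complement gives

$$\mathbb E\big[\|u\|\operatorname{sgn}\langle\xi,u\rangle\,\langle\xi,v\rangle\big]=\sqrt{2/\pi}\,\langle u,v\rangle .$$

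By (4) and Lemma 4.1,

$$\mathbb E\varphi_i=\frac{\mathbb E_{c\sim P_i}\langle u_{P_i,c},v_{y_i}\rangle-\langle u_{P_i,b_i},v_{y_i}\rangle}{\sqrt{2\pi}\,\Gamma}\ \ge\ \frac{R(P_i)/k-2/m-d(b_i,y_i)}{\sqrt{2\pi}\,\Gamma}.$$

Since $4/\varepsilon\le m\le5/\varepsilon$, summing gives

$$\sum_i\mathbb E\varphi_i\ge\frac{\varepsilon n}{2\sqrt{2\pi}\,\Gamma}\ge n\mu,\qquad\text{where }\ \mu=\frac{\varepsilon^2}{300kN^{1/(2k)}}.$$

Because $L_{P_i,b_i}-1$ is odd, $|\varphi_i|$ has the law of $|\zeta|$ for a standard normal $\zeta$. With $\Phi$ the normal distribution function,

$$\mathbb E\big[e^{|\zeta|}-1-|\zeta|\big]=2\sqrt e\,\Phi(1)-1-\sqrt{2/\pi}<1 .$$

Comparing power series, for $0\le\lambda\le1$ we obtain

$$\mathbb Ee^{-\lambda\varphi_i}\le1-\lambda\mathbb E\varphi_i+\lambda^2\le\exp(-\lambda\mathbb E\varphi_i+\lambda^2).$$

Independence and Markov's inequality, with $\lambda=\mu/4$, now give

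$$\Pr\Big[\sum_i\varphi_i\le n\mu/2\Big]\le e^{-n\mu^2/16}.$$

The assumed length satisfies $n\mu^2\ge16\ln(1/\alpha)$. So this probability is at most $\alpha$, and the detector's threshold $\sqrt{2n\ln(1/\alpha)}$ for $\sum_i\varphi_i$ is at most $n\mu/2$. ∎

### B.6 Proof of Theorem 5.3

Let $q$ be the largest power of two with $4q^k\le N$. Then $q\ge2$ and $q\ge N^{1/k}/8$. Let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. We use the following form of Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.38): if $f\in\mathbb F_q[\omega]$ has odd degree $r$, then

$$\Big|\sum_{\omega\in\mathbb F_q}(-1)^{\operatorname{Tr}f(\omega)}\Big|\le(r-1)\sqrt q .$$

**The setting.** Let $X=\mathbb F_2\times\mathbb F_q^k$ and $Y=B=X\times\mathbb F_2$, so that $|B|=4q^k$. For $\omega\in\mathbb F_q$ define

$$\gamma(\omega)=\big((1,\omega,\omega^3,\dots,\omega^{2k-1}),\ \operatorname{Tr}(\omega^{2k+1})\big)\in B.$$

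Join each $b$ to every $b+\gamma(\omega)$. This gives an undirected graph without loops. Let $\operatorname{dist}$ be its path distance, possibly infinite, and put $d=\min\{1,\operatorname{dist}/(2k+2)\}$.

**Lemma B.4 (Separation).** For every $x\in X$, $d((x,0),(x,1))=1$.

*Proof.* This is the BCH argument. Given a path between the two points, let $A$ be the set of $\omega$ used an odd number of times. Then $\sum_{\omega\in A}\gamma(\omega)=(0,1)$. So $A$ is nonempty, $|A|$ is even, and $\sum_{\omega\in A}\omega^r=0$ for every odd $r<2k$. Repeated squaring extends the last identity to all $1\le r\le2k$.

Thus the vectors $(1,\omega,\omega^2,\dots,\omega^{2k})$ with $\omega\in A$ sum to zero. By the Vandermonde determinant, any $2k+1$ or fewer of these vectors are linearly independent. Hence the path has length at least $|A|\ge2k+2$. ∎

Call a character of the additive group $B$ *odd* if it is nontrivial on the last coordinate.

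**Lemma B.5 (Contraction).** For every odd character $\psi$ and uniform $\omega\in\mathbb F_q$,

$$|\mathbb E_\omega\,\psi(\gamma(\omega))|\le\sigma:=2k/\sqrt q .$$

*Proof.* Up to a sign independent of $\omega$, we have $\psi(\gamma(\omega))=(-1)^{\operatorname{Tr}f(\omega)}$, where $f(\omega)=\omega^{2k+1}+\sum_{j=1}^ka_j\omega^{2j-1}$ for some $a_j\in\mathbb F_q$. Apply Weil's bound. ∎

**The agent and the reseller.** The private task is a uniformly random $x=(x_1,\dots,x_n)\in X^n$. The distribution $P_i$ is uniform on $(x_i,0)$ and $(x_i,1)$. The environment returns the same fixed observation after every action. Lemma B.4 and the triangle inequality give $R(P_i)=1/2$, proving (a).

The reseller deletes all appended records and writes $y_i=b_i+\gamma(\omega_i)$, with independent uniform $\omega_i$. Each edit has damage $1/(2k+2)$, proving (b). The released log is determined by $y=(y_1,\dots,y_n)$.

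**The information left in the log.** Fix any scheme and any value $\kappa$ of its key. The embedder selects $b_i=(x_i,e_i)$ for some bits $e_i$. We allow their joint law to depend arbitrarily on $\kappa$ and on all of $x$.

Since $x$ is uniform and independent of the key, the density of $(b_1,\dots,b_n)$ relative to the uniform law on $B^n$ is

$$F_\kappa(x,e)=\sum_{J\subseteq\{1,\dots,n\}}F_{\kappa,J}(x)\,(-1)^{\sum_{i\in J}e_i},\qquad F_{\kappa,J}(x)=\mathbb E\big[(-1)^{\sum_{i\in J}e_i}\,\big|\,x,\kappa\big]\in[-1,1].$$

The term indexed by $J$ has $L_2$ norm at most one. Its Fourier expansion involves only products $\psi_1\otimes\dots\otimes\psi_n$ in which $\psi_i$ is odd exactly when $i\in J$.

The density $G_\kappa$ of $y$ is the convolution of $F_\kappa$ with the law of the reseller's noise. By Lemma B.5, this convolution multiplies each such character by a number of modulus at most $\sigma^{|J|}$. Different sets $J$ involve disjoint sets of characters, so Parseval's identity gives

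$$\|G_\kappa\|_2^2\le\sum_J\sigma^{2|J|}=(1+\sigma^2)^n\le\exp\big(32k^2n/N^{1/k}\big).$$

Let $T(\kappa,y)\in[0,1]$ be the probability that the detector attributes the log. Level $\alpha$ implies $\mathbb E\,T^2\le\mathbb E\,T\le\alpha$ when $y$ is uniform and independent of the random key. With expectations under that same law, Cauchy–Schwarz gives

$$\Pr[\text{attribution}]=\mathbb E\big[G_\kappa(y)\,T(\kappa,y)\big]\le\sqrt\alpha\,\exp\big(16k^2n/N^{1/k}\big).$$

This proves (c). ∎

### B.7 Proofs of Theorem 5.4 and Corollary 5.5

*Proof of Theorem 5.4.* Since $\rho\le1/k$, the upper bound follows from Theorems 5.1 and 5.2.

For the lower bound, use the example of Theorem 5.3. By the condition on $\varepsilon$, its damage always satisfies

$$\frac n{2k+2}\le\frac{\rho n}2-\varepsilon n=\rho\sum_iR(P_i)-\varepsilon n .$$

A robust scheme must therefore attribute the log with probability at least $1-\alpha\ge1/2$. Part (c) then gives $32k^2n/N^{1/k}\ge\ln\frac1{4\alpha}\ge\frac12\ln\frac1\alpha$, where the last step uses $\alpha\le1/16$. ∎

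*Proof of Corollary 5.5.* Let $K=\lceil1/\theta\rceil$. Since $1/K<\theta$, Theorems 5.1 and 5.2 show that $\rho=1/K$ has the stated property. If $1/K<\rho\le1$, then $k=\lfloor1/\rho\rfloor\le K-1<1/\theta$. For small enough fixed $\varepsilon$ and $\alpha$, Theorem 5.4 gives $n^*=\Omega(N^{1/k})$, which exceeds $N^\theta$ for large $N$. ∎
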